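# Gaps in the Penalty Trajectory of a Two-Level Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty method reduces a two-level variational inequality to a single one with the mapping $G+\varepsilon F$. For continuous mappings, with $G$ monotone and subject to a recession condition and $F$ strictly monotone, this problem is known to be solvable for small $\varepsilon>0$. We study the set of parameters for which it is unsolvable. We characterize the mappings $G$ for which this set is always empty or a half-line, and for every affine $G$ we list all the sets that occur. In particular, let $G$ express the optimality conditions of a strictly primal and dual feasible linear program with a non-zero matrix. Then every closed set of positive numbers bounded away from zero occurs, with a real-analytic $F$. For explicit Lipschitz data on the orthant, approximating the first unsolvable parameter is NP-hard.

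**Keywords:** Two-level variational inequality, penalty parameter, monotone mapping, recession cone, NP-hardness

## 1. Introduction

In a two-level variational inequality, an inequality with a mapping $F$ is posed on the solution set of another one with a mapping $G$. V.V. Kalashnikov and N.I. Kalashnikova [1] replaced the pair by one inequality with the mapping $G+\varepsilon F$. Under the assumptions recalled in Section 2, they proved that it has a unique solution once $\varepsilon>0$ is small enough, and that this solution tends to the two-level one as $\varepsilon\to0$. The same combination underlies more recent algorithms [2], [3].

A method that decreases $\varepsilon$ step by step needs to know when "small enough" has been reached. One might hope that solvability for one value of $\varepsilon$ implies solvability for all smaller values. This is true if the feasible set is bounded or $F$ is strongly monotone. It is also true if either mapping is the gradient of a convex function, in line with the theorem of H. Brezis and A. Haraux [4] on the range of a sum.

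The classical obstruction to that theorem is a pair of opposite rotations, which cancel for one ratio of weights. N. Megiddo [5] found a feasible monotone complementarity problem without solutions. J. Bolte and E. Pauwels [6], strengthening an example of D. Torralba, constructed a regularization path of infinite length for a smooth convex function, but that path exists for every parameter. We know of no earlier description of the parameter sets on which the path can fail to exist.

We show that in general these sets are closed, bounded away from zero, and otherwise arbitrary. Section 2 gives the solvability criterion. Section 3 determines which lower-level problems admit gaps, and Section 4 contains the main result, the classification for affine $G$. Section 5 treats the complexity of finding the first gap, and Section 6 gives examples.

## 2. Solvability Criterion

Let $X\subset R^n$ be closed and convex, with recession cone $K$. We assume that $\operatorname{int}X\ne\emptyset$; otherwise one passes to the affine hull of $X$ and projects the values of the mappings. Throughout, $G:X\to R^n$ is continuous and monotone, and there is $x^0\in X$ such that
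$$s^{T}G(x^0)>0\qquad\forall s\in K\setminus\{0\}. \tag{1}$$
This is the condition $G(x^0)\in\operatorname{int}K^*$ of [1], where $K^*$ is the dual cone. It makes the lower-level solution set
$$Z=\{z\in X:\ (x-z)^TG(z)\ge0\quad\forall x\in X\}$$
non-empty and compact.

The letter $F$ always denotes a continuous, strictly monotone mapping from $X$ into $R^n$. The penalized problem is to find $x_\varepsilon\in X$ with
$$(x-x_\varepsilon)^T[G(x_\varepsilon)+\varepsilon F(x_\varepsilon)]\ge0\qquad\forall x\in X. \tag{2}$$
It has at most one solution. Our subject is the *exceptional set*
$$B(F)=\{\varepsilon>0:\ \text{problem (2) has no solution}\}.$$
Call a set *admissible* if it is closed in $R$ and contained in $(0,\infty)$.

By (1), the set $\Sigma=\{s\in K: s^TG(x^0)=1\}$ is compact and convex, and it meets every ray of $K$. For a monotone mapping $\Phi$, a direction $s\in K$ and a point $x\in X$, put
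$$[\Phi]_s(x)=\lim_{t\to+\infty}s^T\Phi(x+ts)\in(-\infty,+\infty].$$
The limit exists because the expression is non-decreasing in $t$. It is additive in $\Phi$.

**PROPOSITION 1** *A number $\varepsilon>0$ belongs to $B(F)$ if and only if, for some $s\in\Sigma$,*
$$s^T[G(x)+\varepsilon F(x)]\le0\qquad\forall x\in X. \tag{3}$$
*With $c=1/\varepsilon$, condition (3) is equivalent to*
$$c[G]_s(x)+[F]_s(x)\le0\qquad\forall x\in X, \tag{4}$$
*and also to (4) restricted to $\operatorname{int}X$. The set $B(F)$ is admissible.*

**Proof:** Put $\Phi=G+\varepsilon F$. If $x_\varepsilon$ solves (2) and $s\in\Sigma$, then $s^T\Phi(x_\varepsilon+s)>s^T\Phi(x_\varepsilon)\ge0$. Thus (3) fails.

Suppose that (2) has no solution. For large $k$, the inequality with the mapping $\Phi$ on the compact convex set $X\cap\{\|x\|\le k\}$ has a solution $x^k$. We have $\|x^k\|=k$, since otherwise $x^k$ would solve (2). By monotonicity, $(x-x^k)^T\Phi(x)\ge0$ for each $x\in X$ and all large $k$. Any limit point $s$ of $x^k/k$ is a unit vector of $K$ ([7], Theorem 8.2) and satisfies (3). Rescale it into $\Sigma$.

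Applying (3) at the points $x+ts$ gives (4). Conversely, $s^T\Phi\le[\Phi]_s$, so (4) on $\operatorname{int}X$ gives (3) there, and then on $X$ by continuity.

Finally, compactness of $\Sigma$ shows that the numbers $\varepsilon\ge0$ satisfying (3) for some $s\in\Sigma$ form a closed set. Taking $x=x^0$ shows that this set does not contain zero. ■

**Remark.** Criterion (3) is the strictly monotone case of a known recession criterion; see J.-P. Crouzeix [8]. The limits $[\Phi]_s$ are akin to the recession functions of H. Brezis and L. Nirenberg [9]. Their dependence on the point $x$ is what produces the gaps. Note also that $\|x_\varepsilon\|\to\infty$ as $\varepsilon$ approaches a point of $B(F)$ from outside that set, because a finite limit point would be a solution.

## 3. Existence of Gaps

We shall build $F$ as a sum of two mappings. The first provides strict monotonicity and selects the directions that may appear in (4).

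**LEMMA 1** *Let $C\subset K$ be a closed convex cone, and let $\sigma:C\to[0,\infty)$ be continuous, convex and positively homogeneous. There is a real-analytic, strictly monotone, non-expansive mapping $P:R^n\to R^n$ such that, for all $x$,*
$$[P]_s(x)=\sigma(s)\quad(s\in C),\qquad [P]_s(x)=+\infty\quad(s\in K\setminus C).$$

**Proof:** Let $D=\{a: a^Ts\le\sigma(s)\ \ \forall s\in C\}$. Its support function equals $\sigma$ on $C$ and $+\infty$ elsewhere ([7], Corollary 13.2.1). Since $D\supset-K^*$, it has interior points. Denote by $\pi$ the projection onto $D$ and by $\gamma$ the standard Gaussian density, and set
$$P(x)=\int_{R^n}\pi(x+\xi)\gamma(\xi)\,d\xi .$$
As the Gaussian convolution of a non-expansive mapping, $P$ is real-analytic and non-expansive. For $x\ne x'$,
$$(x-x')^T[\pi(x+\xi)-\pi(x'+\xi)]\ge\|\pi(x+\xi)-\pi(x'+\xi)\|^2 .$$
The right-hand side is positive when $x+\xi\in\operatorname{int}D$, because an interior point of $D$ is the projection of itself only. Hence $P$ is strictly monotone.

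For $a\in D$ and $t>0$, expanding $\|x+ts-\pi(x+ts)\|^2\le\|x+ts-a\|^2$ gives
$$s^T\pi(x+ts)\ge s^Ta-\frac{\|x-a\|^2}{2t}.$$
Therefore $s^T\pi(x+ts)$ increases to $\sup_{a\in D}s^Ta$. The monotone convergence theorem yields the same limit for $P$. ■

The second mapping comes from a saddle function. Let $y_i(x)$ and $\zeta_j(x)$ be affine functions. Let $\Psi(y,\zeta)$ be smooth, convex in $y$ and concave in $\zeta$, on a product of open convex sets containing $y(X)\times\zeta(X)$. The mapping $(\nabla_y\Psi,-\nabla_\zeta\Psi)$ is monotone [10]. Consequently, so is
$$H_\Psi(x)=\sum_i\frac{\partial\Psi}{\partial y_i}\nabla y_i-\sum_j\frac{\partial\Psi}{\partial\zeta_j}\nabla\zeta_j,\qquad x\in X, \tag{5}$$
where the derivatives are taken at $(y(x),\zeta(x))$. The gradients $\nabla y_i,\nabla\zeta_j$ need not be independent.

One affine function will be used in every construction. There are $\alpha>0$ and $\beta$ such that
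$$y_1(x):=x^TG(x^0)+\beta\ \ge\ 1+\alpha\|x\|\qquad\forall x\in X. \tag{6}$$
Indeed, otherwise there are $x^k\in X$ with $(x^k)^TG(x^0)+k<1+\|x^k\|/k$. Then $\|x^k\|\to\infty$, and a limit point of $x^k/\|x^k\|$ contradicts (1). Note that $s^T\nabla y_1=1$ for $s\in\Sigma$.

Below, *real-analytic* means real-analytic on an open set containing $X$.

**PROPOSITION 2** *The set $B(F)$ is empty or a half-line $[a,\infty)$ for every $F$ if and only if*
$$[G]_s(x)\ge0\qquad\forall s\in\Sigma,\ \ \forall x\in\operatorname{int}X. \tag{7}$$
*If (7) fails, there is a real-analytic $F$ for which problem (2) is unsolvable at $\varepsilon=1$ and solvable at every $\varepsilon>1$.*

**Proof:** Assume (7), and let $s$ satisfy (4) for some $c>0$. Then (4) holds on $\operatorname{int}X$ for every smaller $c>0$. Thus the closed set $B(F)$ contains, with each of its points, all larger numbers.

Now let $[G]_s(\bar x)<0$ for some $s\in\Sigma$ and $\bar x\in\operatorname{int}X$. Put $g_t=G(\bar x+ts)/t$. Monotonicity of $G$ at the points $\bar x+ts$ and $x\in X$ gives
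$$(x-\bar x)^Tg_t\le[G]_s(\bar x)-s^TG(x)+\frac{(x-\bar x)^TG(x)}{t}. \tag{8}$$
Letting $x$ range over a small ball around $\bar x$, we see that $g_t$ is bounded for $t\ge1$. Let $g$ be a limit point as $t\to\infty$. Since $s^TG(\bar x+ts)$ stays bounded, $s^Tg=0$. Hence the affine function
$$z(x)=[G]_s(\bar x)-(x-\bar x)^Tg$$
is constant along $s$. By (8), $s^TG\le z$ on $X$, and so $[G]_s\le z$ on $X$. Moreover, $[G]_s(\bar x)=z(\bar x)<0$.

Take $\Psi(y_1,z)=-y_1z$. Take $P$ from Lemma 1, with $C$ the ray through $s$ and $\sigma=0$. For $F=H_\Psi+P$, only the direction $s$ can satisfy (4), and $[F]_s=-z$. Condition (4) holds for $c=1$. For $c<1$ it fails at $\bar x$, where its left-hand side equals $(c-1)z(\bar x)>0$. ■

**Remark.** If $\Phi$ is the gradient of a convex function, then $[\Phi]_s$ does not depend on $x$ ([7], Theorem 8.5). For such a $G$, condition (7) follows from (1). For such an $F$, inequality (4) at $x^0$ forces $[F]_s<0$, so (4) persists when $\varepsilon$ grows. These are the Brezis–Haraux cases mentioned in the Introduction. Condition (7) also holds whenever $n=1$.

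## 4. Classification Theorem

Let $G(x)=Mx+q$. Monotonicity means that $M+M^T$ is positive semidefinite. Therefore
$$N=\{s\in\Sigma:\ s^TMs=0\}=\Sigma\cap\ker(M+M^T)$$
is a compact convex set. For $s\in N$, put $\ell_s(x)=s^TG(x)$. This affine function is constant along $s$, and $\ell_s(x^0)=1$. We have $[G]_s=\ell_s$ for $s\in N$, and $[G]_s=+\infty$ for $s\in\Sigma\setminus N$. So only directions from $N$ can satisfy (4). If $N$ is empty, then $B(F)$ is empty for every $F$.

**PROPOSITION 3** *Let $G$ be affine and monotone, let (1) hold, and let $N\ne\emptyset$. As $F$ ranges over the continuous, strictly monotone mappings, the sets $B(F)$ are exactly the following.*

*(a) If every $\ell_s$, $s\in N$, is non-negative on $X$: the empty set and the half-lines $[a,\infty)$, $a>0$.*

*(b) If some $\ell_s$ takes a negative value on $X$, and all $\ell_s$ coincide: the convex admissible sets.*

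*(c) If some $\ell_s$ takes a negative value on $X$, and not all $\ell_s$ coincide: all admissible sets.*

*Each listed set is obtained with a real-analytic $F$.*

**Proof:** *Step 1: no other sets occur.* In cases (a) and (c) this follows from Propositions 2 and 1. In case (b), denote the common function by $\ell$. Condition (3) reads $c\,\ell(x)+s^TF(x)\le0$ on $X$. It is linear in $(c,s)\in(0,\infty)\times N$, so the values of $c$ for which it can be satisfied form an interval.

The empty set is obtained with $F(x)=x$. It remains to realize the non-empty sets.

*Step 2: an auxiliary function.* For $m>0$ and $v\in R$, put
$$\rho=\sqrt{m^2v^2+m},\qquad S(m,v)=\frac{\rho+mv}{2},\qquad T(m,v)=\frac{\rho-mv}{2}.$$
Differentiation gives $\rho_m=\sqrt{v^2+1/(4\rho^2)}$. This exceeds $|v|$ and decreases to $|v|$ as $m\to\infty$. Also, $\rho$ is convex in $v$. Hence $S$ is increasing and concave in $m$, convex in $v$, and
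$$\lim_{m\to\infty}S_m(m,v)=\max\{v,0\}. \tag{9}$$
From $T_m=(\rho_m-v)/2$ and $T_v=-m^2/[2\rho(\rho+mv)]$ we obtain
$$T_m\ge0,\quad T_v\le0;\qquad T_m\le\frac1{4\sqrt m},\quad |T_v|\le\frac1{4v^2}\quad\text{if } v>0. \tag{10}$$

*Step 3: intervals.* Fix $s\in N$, put $z=\ell_s$, and let $0\le c_1\le c_2$, $c_2>0$. The function
$$\Psi(y_1,z)=-c_1y_1z-(c_2-c_1)S(y_1,z)$$
is convex in $y_1>0$ and concave in $z$. Let $F=H_\Psi+P$, where $P$ corresponds to the ray through $s$ and to $\sigma=0$. By (9), condition (4) becomes
$$c\,z(x)\le\max\{c_1z(x),\,c_2z(x)\}\qquad\forall x\in X .$$
In case (b), $z$ takes both signs, so this means $c_1\le c\le c_2$. In case (a), it means $c\le c_2$. This proves (a) and (b).

*Step 4: a segment of directions.* Consider case (c). Let $E$ be a non-empty admissible set and $\bar\theta=1/\min E$.

By continuity, there is $s_0$ in the relative interior of $N$ such that $z:=\ell_{s_0}$ takes a negative value on $X$. Choose $s',s''\in N$ with $\ell_{s'}\ne\ell_{s''}$, and put
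$$d=s'-s'',\qquad w(x)=-d^TG(x),\qquad \kappa=s_0^TMd=-d^TMs_0 .$$
The affine function $w$ vanishes at $x^0$ but not identically. Hence there is $x^-\in X$ with $z(x^-)<0$ and $w(x^-)\ne0$. Take $x^+\neq x^0$ on the segment $[x^0,x^-]$, so close to $x^0$ that $z(x^+)>0$. The numbers $w(x^+)$ and $w(x^-)$ have the same sign. Replacing $d$ by $-d$ if necessary, we arrange that
$$\text{either}\quad\kappa>0,\qquad\text{or}\quad\kappa=0\ \text{ and }\ w(x^\pm)>0 .$$

Next, multiply $d$, and with it $w$ and $\kappa$, by a small positive number. We can then assume that, for all $\theta\in[0,\bar\theta]$, the direction $s_\theta=s_0+\theta d$ lies in $N$ and the function $\ell_\theta:=\ell_{s_\theta}=z-\theta w$ satisfies
$$\ell_\theta(x^+)>0>\ell_\theta(x^-). \tag{11}$$
Fix $\delta>0$. If $\kappa=0$, require in addition that $\delta<\min\{w(x^+),w(x^-)\}$.

The vectors $s_0$ and $d$ are independent, since $d\neq0$, $d^TG(x^0)=0$ and $s_0^TG(x^0)=1$. Choose a linear function $y_2$ with $y_2(s_0)=0$ and $y_2(d)=1$, and put
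$$v=w-\frac{\kappa}{2}y_1-\delta .$$
Since $s_0$ and $d$ lie in $\ker(M+M^T)$, the derivatives along $s_\theta$ are
$$\dot y_1=1,\qquad\dot y_2=\theta,\qquad\dot z=\kappa\theta,\qquad\dot w=\kappa,\qquad\dot v=\kappa/2. \tag{12}$$

*Step 5: cancelling $\theta G$ along $s_\theta$.* By (6), the ratio $\tau=y_2/y_1$ is bounded on $X$. Choose $L>\max\{\bar\theta,\sup_X|\tau|\}$. The function
$$m=L^2y_1-y_2^2/y_1=y_1(L^2-\tau^2)$$
is positive and concave on the cone $\{|y_2|<Ly_1\}$, which contains the image of $X$. Define
$$\Psi(y_1,y_2;z,v)=-y_2z+L^2y_1v-S(m,v)=-y_2z+\frac{y_2^2}{y_1}\,v-T(m,v).$$
By the first expression and Step 2, $\Psi$ is convex in $(y_1,y_2)$ and concave in $(z,v)$. Thus $H_\Psi$ is monotone on $X$, and it is real-analytic.

We compute $s_\theta^TH_\Psi$ from the second expression, using (5) and (12). The first two terms of $\Psi$ contribute
$$-v\tau^2+\theta(2v\tau-z)+\kappa\theta y_1\tau-\frac\kappa2y_1\tau^2=-\theta z+(w-\delta)(2\theta\tau-\tau^2).$$
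Since $2\theta\tau-\tau^2=\theta^2-(\theta-\tau)^2$, adding the contribution of $-T$ gives
$$s_\theta^TH_\Psi=-\theta\ell_\theta-\delta\theta^2-(w-\delta)(\theta-\tau)^2-T_m\left[L^2-\theta^2+(\theta-\tau)^2\right]+\frac\kappa2T_v. \tag{13}$$

Follow a ray $x+ts_\theta$ as $t\to\infty$. Both $\ell_\theta$ and $y_2-\theta y_1$ are constant on it. Hence $\tau-\theta=O(1/t)$, while $w=O(t)$ and $m\to\infty$. The third term of (13) therefore tends to zero. The last two terms are non-positive by (10).

If $x=x^\pm$, these two terms also tend to zero, again by (10). Indeed, either $\kappa>0$ and $v\to+\infty$, or $\kappa=0$ and $v$ is a positive constant. We have proved that
$$[H_\Psi]_{s_\theta}(x)\le-\theta\ell_\theta(x)-\delta\theta^2\quad\forall x\in X,\qquad\text{with equality at } x^\pm. \tag{14}$$

*Step 6: selecting the parameters.* The set $\{0\}\cup\{1/\varepsilon:\varepsilon\in E\}$ is a closed subset of $[0,\bar\theta]$. Like every closed set, it is the zero set of a non-negative $C^\infty$ function $h$. Scale $h$ so that $|h''|\le2\delta$ on $[0,\bar\theta]$. Then $\delta\theta^2+h(\theta)$ is convex there, and Lemma 1 applies to
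$$C=\{\lambda s_\theta:\ \lambda\ge0,\ 0\le\theta\le\bar\theta\},\qquad \sigma(\lambda s_\theta)=\lambda\,[\delta\theta^2+h(\theta)].$$

Put $F=H_\Psi+P$. This mapping is real-analytic and strictly monotone. Only the directions $s_\theta$ can satisfy (4), and by (14)
$$c[G]_{s_\theta}(x)+[F]_{s_\theta}(x)\le(c-\theta)\ell_\theta(x)+h(\theta), \tag{15}$$
with equality at $x^\pm$.

If $\varepsilon\in E$, the right-hand side vanishes for $\theta=c=1/\varepsilon$, so $\varepsilon\in B(F)$. Conversely, let $\varepsilon\in B(F)$. For some $\theta$, the right-hand side of (15) is non-positive at both $x^+$ and $x^-$. Since $h\ge0$, inequalities (11) force $\theta=c$, and then $h(c)=0$. Thus $\varepsilon\in E$, and $B(F)=E$. ■

**COROLLARY** *Let $X=R^n_+$ and $G(x)=Mx+q$, where $M\ne0$ is skew-symmetric and $G(x^0)>0$ for some $x^0\ge0$. Then every admissible set equals $B(F)$ for some real-analytic, strictly monotone $F$.*

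**Proof:** Here $N=\Sigma$, so a positive multiple of each component $G_i$ is among the functions $\ell_s$. The matrix $M$ has a negative entry, so some $G_i$ takes negative values on $X$. Its rank is at least two, so the components are not all proportional. This is case (c). ■

**Remark.** The optimality conditions of the linear program $\min\{a^Ty: Ay\ge b,\ y\ge0\}$ correspond to $G(y,u)=(a-A^Tu,\ Ay-b)$. The Corollary applies whenever $A\neq0$ and the systems $Ay>b$ and $A^Tu<a$ have non-negative solutions. The exceptional set can then be, for instance, a Cantor set of positive measure, which breaks the trajectory $x_\varepsilon$ into infinitely many unbounded branches.

Real-analytic mappings cannot be replaced by polynomial ones. For a polynomial $F$, the function $t\mapsto s^TF(x+ts)$ is a strictly increasing polynomial. Hence $[F]_s=+\infty$ and $B(F)=\emptyset$.

## 5. Complexity of the Threshold

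Put $\varepsilon_0=\min B(F)$, with $\varepsilon_0=\infty$ if $B(F)$ is empty. This number is the exact meaning of "sufficiently small" in [1]. We examine it for the Lipschitz data
$$X=R^n_+,\qquad G(x)=Mx+q,\qquad F(x)=M'x-\Big(\frac1{1+x_1},\dots,\frac1{1+x_n}\Big)^T. \tag{16}$$
Here $M$ and $M'$ are rational skew-symmetric matrices, $q$ is rational, and (1) holds. The mapping $F$ is strictly monotone.

**PROPOSITION 4** *For the problems (16), the following statements hold.*

*(a) Solvability of (2) for a given rational $\varepsilon>0$ can be decided in polynomial time. The set $B(F)$ has at most $2^{O(n)}$ connected components.*

*(b) For every $p\ge1$ there is a problem with $n=O(p)$ for which $B(F)$ consists of exactly $2^p$ points.*

*(c) It is NP-hard to distinguish $\varepsilon_0\le2$ from $\varepsilon_0=\infty$.*

*In (b) and (c), one may require that $Z$ contain more than one point.*

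**Proof:** The nonlinear term of $F$ contributes zero to $[F]_s$. By (4), $\varepsilon\in B(F)$ if and only if the linear system
$$s\ge0,\qquad\sum_is_i=1,\qquad(M+\varepsilon M')^Ts\le0,\qquad q^Ts\le0 \tag{17}$$
is feasible. This can be tested by linear programming. If feasible, the system has a vertex. So, by Cramer's rule, feasibility depends only on the signs of the minors of its augmented matrix. These are $2^{O(n)}$ polynomials in $\varepsilon$ of degree at most $n+1$, which proves (a).

Let $a_0,\dots,a_p$ be integers. Deciding whether $\sum_{j=1}^p a_jb_j=a_0$ has a solution $b\in\{0,1\}^p$ is the NP-complete subset sum problem. Consider the following homogeneous linear system in the non-negative unknowns $\lambda$, $r_0$ and $r_j,b_j,g_j$, where $j=1,\dots,p$:
$$\begin{gathered}
r_j\le\lambda,\qquad b_j\le\lambda,\qquad 4r_{j-1}=3b_j+r_j,\qquad r_p=0,\\
g_j\le b_j+r_j,\qquad g_j\le2\lambda-b_j-r_j,\qquad\sum_ja_jb_j=a_0\lambda,\\
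r_0=(\varepsilon-1)\lambda,\qquad(2-\varepsilon)r_0\le3\sum_j16^{-j}g_j .
\end{gathered} \tag{18}$$
A non-zero solution has $\lambda>0$, so let $\lambda=1$. For $b,r\in[0,1]$ we have
$$(3b+r)(4-3b-r)=r(1-r)+9b(1-b)+3(b+r-2br),$$
$$\min\{b+r,\,2-b-r\}-(b+r-2br)=2\min\{br,\,(1-b)(1-r)\}\le2b(1-b).$$
Consequently,
$$16\,r_{j-1}(1-r_{j-1})\ge r_j(1-r_j)+3g_j+3b_j(1-b_j),$$
with equality when $b_j\in\{0,1\}$ and $g_j=\min\{b_j+r_j,\,2-b_j-r_j\}$. Multiplying by $16^{-j}$ and summing, we get
$$r_0(1-r_0)\ge3\sum_j16^{-j}\left[g_j+b_j(1-b_j)\right].$$
As $1-r_0=2-\varepsilon$, the last inequality of (18) forces $b\in\{0,1\}^p$. Conversely, by the equality case, every solution $b$ of the subset sum problem extends to a solution of (18) with $\varepsilon=1+r_0$. Thus (18) has a non-zero solution precisely when $\varepsilon$ belongs to
$$E=\Big\{1+3\sum_j4^{-j}b_j:\ \ b\in\{0,1\}^p,\ \ \sum_ja_jb_j=a_0\Big\}\subset[1,2].$$

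Write (18) as $(A+\varepsilon A')y\le0$, $y\ge0$. Let $e$ be the vector of ones, and for $x=(y,u)$ define
$$G(x)=(A^Tu,\ e-Ay),\qquad M'x=(A'^Tu,\ -A'y).$$
These data have polynomial size, and $n=O(p)$.

Since $0\notin E$, the system $Ay\le0$, $y\ge0$ has only the zero solution. By Ville's theorem of the alternative, $A^Tu^0>0$ for some $u^0\ge0$. Hence $x^0=(0,u^0)$ satisfies (1). The set $Z$ contains $(y,0)$ for all small $y\ge0$.

For $s=(y,u)$, the last inequality of (17) forces $u=0$, and the preceding one becomes $(A+\varepsilon A')y\le0$. Therefore $B(F)=E$. This proves (c). Taking all $a_j$ equal to zero proves (b). ■

**Remark.** The idea of encoding a combinatorial problem by a single non-convex quadratic term is due to P.M. Pardalos and S.A. Vavasis [11] and T. Matsui [12]. The recursion for $r(1-r)$ is a variant of the sawtooth expansion used by D. Yarotsky [13]. Here the penalty parameter supplies the quadratic term.

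## 6. Two Examples

First, take $X=R^2_+$ and $G(u,v)=(v,\ 1-u)$. Then $Z=[0,1]\times\{0\}$, and (1) holds at $x^0=(0,1)$. Let
$$F(u,v)=\Big(\frac{u}{1+u}-v,\ \ \frac{v}{1+v}+u-2\Big).$$
Substitution shows that
$$x_\varepsilon=(0,0)\quad\text{for }0<\varepsilon\le\tfrac12,\qquad x_\varepsilon=\Big(0,\ \frac{2\varepsilon-1}{1-\varepsilon}\Big)\quad\text{for }\tfrac12\le\varepsilon<1 .$$
At $\varepsilon=1$, the second component of $G+F$ equals $-1/(1+v)<0$, so there is no solution. For $\varepsilon>1$, both components of $G+\varepsilon F$ are positive at $(u,0)$ when $u$ is large, so (3) fails. Hence $B(F)=\{1\}$.

By the Corollary, other choices of $F$ give every admissible set for this same $G$. In view of the Remark in Section 3, dimension two is the smallest in which this can happen.

Proposition 3 does not assert that $F$ is Lipschitz. The second example shows that a Lipschitz assumption would not restore regularity. Take
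$$X=R^2_+\times[-1,2],\qquad G(x)=(x_3,\ x_3-1,\ -x_1-x_2).$$
Then $Z=\{(0,0)\}\times[1,2]$, and (1) holds at $x^0=(0,0,2)$. The cone $K$ is generated by the directions $s_\theta=(1-\theta,\theta,0)$, $0\le\theta\le1$.

Given a closed set $E\subset[1,\infty)$, choose a smooth $h\ge0$ with zero set $\{0\}\cup\{1/\varepsilon:\varepsilon\in E\}$ and with $|h''|\le2$ on $[0,1]$. Apply Lemma 1 with $C=K$ and $\sigma(s_\theta)=\theta^2+h(\theta)$, and put
$$F(x)=(0,\,-x_3,\,x_2)+P(x).$$
This mapping is real-analytic, strictly monotone and 2-Lipschitz on $R^3$. We find
$$c[G]_{s_\theta}(x)+[F]_{s_\theta}(x)=(c-\theta)(x_3-\theta)+h(\theta).$$
The right-hand side is non-positive for all $x_3\in[-1,2]$ exactly when $c=\theta$ and $h(\theta)=0$. Thus $B(F)=E$.
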